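# One short proof of the Levitin–Polyak convergence theorems

Claude

*Autonomous unpublished manuscript*

## Introduction

Gradient projection [1, 2] and the conditional gradient method [1, 3] are the two classical first-order methods for minimizing a functional on a convex set. The central results of Levitin and Polyak [1] are a five-part convergence theorem for the first method in Hilbert space (their Theorem 5.1) and its companion for the second in reflexive space (their Theorem 6.1). Both assume a bounded closed convex set and a gradient with Lipschitz constant $M$ on that set. Both allow variable step parameters that stay away from $0$ and $2/M$. The two theorems are proved separately, and each relies on results about minimizing sequences which [1] states without proof.

This paper proves both theorems in full by one argument. The two methods minimize the same function at each step, one over the whole set and the other over a segment. Restricting that function to two segments gives all the information about a step that is needed for nine of the ten assertions. An inequality at the midpoint of a chord then handles every hypothesis of strict, uniform or strong convexity in those nine. They require no inner product, no lemma on numerical sequences, and no division into full and partial steps or into parameters below and above $1/M$.

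The tenth assertion is the rate of gradient projection under two-sided bounds on the second derivative. For it we use the familiar contraction argument, on which we do not improve. Section 4 credits the ingredients and explains where the proof is simpler than the known ones and where it only matches them.

## 1. Notes on convex functionals and sets

Throughout, $E\ne\{0\}$ is a real reflexive Banach space, and $(c,x)$ denotes the pairing of $c\in E^*$ with $x\in E$. The set $Q\subset E$ is non-empty, bounded, closed and convex, with diameter $R$. The functional $f$ is Fréchet differentiable at the points of $Q$, and
$$\|f'(x)-f'(y)\|\le M\|x-y\|\qquad(x,y\in Q).$$
Hence $B=\sup_Q\|f'\|$ and $f^*=\inf_Q f$ are finite. Convexity of $f$, when assumed, is needed only on $Q$.

Every sequence in $Q$ has a subsequence converging weakly to a point of $Q$. In particular, continuous linear functionals attain their minima on $Q$.

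We also use three facts of one-variable calculus, applied along a segment. If a differentiable functional $h$ is least on $Q$ at $u$, then
$$(h'(u),z-u)\ge0\qquad(z\in Q).\tag{1.1}$$
If $h$ is convex and differentiable, then
$$h(y)\ge h(x)+(h'(x),y-x)\qquad(x,y\in Q).\tag{1.2}$$
Finally, integration of the Lipschitz condition gives
$$f(y)\le f(x)+(f'(x),y-x)+\tfrac M2\|y-x\|^2\qquad(x,y\in Q).\tag{1.3}$$

For $x,y\in Q$, put
$$J_h(x,y)=\tfrac12h(x)+\tfrac12h(y)-h\big(\tfrac{x+y}2\big),$$
and let $r(x,y)\ge0$ be the radius of the largest closed ball with centre $(x+y)/2$ contained in $Q$. The definitions of [1] then take the following form, with $x\ne y$ arbitrary.

A convex functional $f$ is *strictly convex* if $J_f(x,y)>0$. It is *uniformly convex* if $J_f(x,y)\ge\delta(\|x-y\|)$ for some function $\delta$ that is positive on $(0,\infty)$. It is *strongly convex* if one can take $\delta(\tau)=\kappa\tau^2$ with $\kappa>0$. The same three terms apply to $Q$, with $r$ in place of $J_f$. We do not require $\delta$ to be monotone.

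**Theorem 1.1**

*Let $h$ be convex and differentiable on $Q$, and let $u$ be a minimum point of $h$ on $Q$. Then*
$$h(y)-h(u)\ge2J_h(u,y)+2r(u,y)\|h'(u)\|\qquad(y\in Q).\tag{1.4}$$

*Proof.* Let $w=(u+y)/2$, so that $h(y)-h(u)=2J_h(u,y)+2(h(w)-h(u))$. If $\|v\|\le r(u,y)$, then $w-v\in Q$, and (1.2) and (1.1) give
$$h(w)-h(u)\ge(h'(u),w-u)\ge(h'(u),v).$$
Take the supremum over $v$. ∎

## 2. A common form of the methods

Given $x^n\in Q$, let $\bar x^n$ be any minimum point of the linear functional $f'(x^n)$ on $Q$. Write
$$G_n=(f'(x^n),x^n-\bar x^n)\ge0,\qquad \rho_n=\|x^n-\bar x^n\|,$$
$$\psi_n(z)=(f'(x^n),z-x^n)+\frac{\|z-x^n\|^2}{2\gamma_n}.$$
The step parameters are subject to
$$0<a\le\gamma_n\le b,\qquad\theta:=1-Mb/2>0.\tag{2.1}$$
We consider any sequence starting at $x^0\in Q$ for which
$$x^{n+1}\ \text{minimizes}\ \psi_n\ \text{on a convex set}\ Q_n,\qquad[x^n,\bar x^n]\subset Q_n\subset Q.\tag{2.2}$$
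The largest and smallest choices of $Q_n$ give the two methods.

1. *Gradient projection.* Let $E$ be a Hilbert space and $Q_n=Q$. Completing the square in $\psi_n$ gives
$$x^{n+1}=P_Q(x^n-\gamma_nf'(x^n)),\tag{2.3}$$
where $P_Q$ is the nearest-point map. The point $\bar x^n$ is then used only in the proof. The range of steps in Theorem 5.1 of [1] is (2.1) with $a=\varepsilon_1$ and $b=2/(M+2\varepsilon_2)$.

2. *Conditional gradient.* Let $Q_n=[x^n,\bar x^n]$. On this segment
$$\psi_n(x^n+t(\bar x^n-x^n))=-tG_n+\frac{t^2\rho_n^2}{2\gamma_n},\qquad0\le t\le1,\tag{2.4}$$
and therefore
$$x^{n+1}=x^n+\alpha_n(\bar x^n-x^n),\qquad\alpha_n=\min\{1,\gamma_nG_n/\rho_n^2\},\tag{2.5}$$
with $x^{n+1}=x^n$ if $\rho_n=0$. This is exactly the rule in Theorem 6.1 of [1], where $a=\varepsilon_1$ and $b=(2-\varepsilon_2)/M$.

## 3. Convergence of the methods

**Theorem 3.1**

*Let $Q$ be a non-empty bounded closed convex set in a reflexive space $E$, and let $f'$ have Lipschitz constant $M$ on $Q$. For every sequence satisfying (2.1) and (2.2):*

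*(1) $f(x^n)$ is non-increasing, $\|x^{n+1}-x^n\|\to0$, and $G_n\to0$.*

*If $f$ is also convex on $Q$, the following hold.*

*(2) For $n\ge1$, $f(x^n)-f^*\le c/n$, where $c=2(BR+R^2/a)/\theta$. Some subsequence converges weakly to a minimum point $x^*$.*

*(3) Suppose that $f$ is strictly convex, or that $Q$ is strictly convex and $f'$ does not vanish on $Q$. Then $x^*$ is unique and $x^n\to x^*$ weakly.*

*(4) Suppose that $f$ is uniformly convex, or that $Q$ is uniformly convex and $f'$ does not vanish on $Q$. Then $\|x^n-x^*\|\to0$.*

*(5) Suppose that $Q$ is strongly convex with constant $\kappa$, and $\|f'\|\ge\varepsilon>0$ on $Q$. Then*
$$2\kappa\varepsilon\|x^n-x^*\|^2\le f(x^n)-f^*\le(1-\sigma)^n(f(x^0)-f^*),\qquad\sigma=\frac{\theta a\kappa\varepsilon}{1+2a\kappa\varepsilon}.$$

*(6) Suppose that $E$ is a Hilbert space and the method is (2.3) with $\gamma_n\equiv\alpha\in(0,2/M)$. Let $f$ be twice differentiable, with $m\|y\|^2\le(f''(x)y,y)\le M\|y\|^2$ for all $x\in Q$ and $y\in E$, where $m>0$. Then*
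$$\|x^n-x^*\|\le q^n\|x^0-x^*\|,\qquad q=\max\{|1-\alpha m|,|1-\alpha M|\}<1.$$
*The least value of $q$ is $(M-m)/(M+m)$, attained at $\alpha=2/(M+m)$.*

*Proof.* Put
$$\varphi_n=f(x^n)-f^*,\qquad\Delta_n=\varphi_n-\varphi_{n+1},\qquad d_n=\|x^{n+1}-x^n\|,\qquad p_n=(f'(x^n),x^n-x^{n+1}).$$

On the segment from $x^n$ to $x^{n+1}$, the function $\psi_n$ equals $-tp_n+t^2d_n^2/(2\gamma_n)$, $0\le t\le1$. It is least at $t=1$, so its derivative there is non-positive. Together with (1.3), this gives
$$d_n^2\le bp_n,\qquad\Delta_n\ge p_n-\tfrac M2d_n^2\ge\theta p_n\ge0.\tag{3.1}$$

On the segment from $x^n$ to $\bar x^n$, every value of $\psi_n$ is at least $\psi_n(x^{n+1})\ge-p_n$. By (2.4),
$$p_n\ge tG_n-\frac{t^2\rho_n^2}{2a}\qquad(0\le t\le1).$$
For $G_n>0$ take $t=G_n/(G_n+\rho_n^2/a)$. Then $t\rho_n^2/a\le G_n$, so $p_n\ge tG_n/2$. By (3.1),
$$\theta G_n^2\le2\big(G_n+\rho_n^2/a\big)\Delta_n,\tag{3.2}$$
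which is also true when $G_n=0$. The rates in (2) and (5) come from two bounds on the bracket.

(1) By (3.1), $f(x^n)$ is non-increasing. It is bounded below, so $\Delta_n\to0$, and hence $d_n\to0$. Since $G_n\le BR$ and $\rho_n\le R$, inequality (3.2) gives $G_n^2\le c\Delta_n\to0$.

(2) By (1.2), $f(z)\ge f(x^n)-G_n$ for all $z\in Q$, so $\varphi_n\le G_n$. Thus
$$\varphi_k\varphi_{k+1}\le G_k^2\le c(\varphi_k-\varphi_{k+1}).$$
If $\varphi_n>0$, divide by $\varphi_k\varphi_{k+1}$ and sum over $0\le k<n$ to obtain $n\le c/\varphi_n$.

Weakly convergent subsequences exist. If $x^*\in Q$ is the limit of any one of them, then along that subsequence (1.2) gives
$$f(x^*)\le f(x^n)-(f'(x^*),x^n-x^*)\to f^*.$$
So every such limit is a minimum point.

(3) Apply (1.4) with $h=f$ and $u=x^*$. Under either hypothesis its right-hand side is positive for $y\ne x^*$, so the minimum point is unique. Every subsequence of $x^n$ therefore has a further subsequence tending weakly to $x^*$, and the whole sequence converges weakly.

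(4) The same right-hand side is now at least $\lambda\delta(\|y-x^*\|)$, where $\lambda=2$ or $\lambda=2\|f'(x^*)\|>0$. Fix $\tau>0$. If $\|x^n-x^*\|\ge\tau$, choose $y\in[x^*,x^n]$ at distance $\tau$ from $x^*$. By convexity,
$$0<\lambda\delta(\tau)\le f(y)-f^*\le\varphi_n\le c/n.$$
This is possible for only finitely many $n$.

(5) Apply (1.4) to the linear functional $h=f'(x^n)$, with $u=\bar x^n$ and $y=x^n$. It gives $G_n\ge2\kappa\varepsilon\rho_n^2$. The bracket in (3.2) is thus at most $G_n(1+1/(2a\kappa\varepsilon))$, so
$$\Delta_n\ge\sigma G_n\ge\sigma\varphi_n,\qquad\text{that is,}\qquad\varphi_{n+1}\le(1-\sigma)\varphi_n.$$
Applying (1.4) to $f$ gives $\varphi_n\ge2\kappa\varepsilon\|x^n-x^*\|^2$.

(6) Here $f$ is strictly convex, so $x^*$ is unique. Let $u=x^n-x^*$ and $v=x^{n+1}-x^*$. Condition (1.1), for $\psi_n$ at $x^{n+1}$ and for $f$ at $x^*$, gives
$$\|v\|^2\le(u-\alpha f'(x^n),v),\qquad0\le(\alpha f'(x^*),v).$$
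Add these and apply the mean value theorem to $t\mapsto(f'(x^*+tu),v)$. For some $\xi\in[x^*,x^n]$,
$$\|v\|^2\le\big((I-\alpha f''(\xi))u,v\big)\le q\|u\|\|v\|.$$
The last step holds because $I-\alpha f''(\xi)$ is self-adjoint and its quadratic form on unit vectors lies in $[1-\alpha M,1-\alpha m]\subset(-1,1)$. Hence $\|v\|\le q\|u\|$. Finally,
$$(M+m)q\ge M(1-\alpha m)+m(\alpha M-1)=M-m,$$
with equality at $\alpha=2/(M+m)$. ∎

*Notes.* 1. Theorem 5.1 of [1] is contained in assertions (1)–(4) and (6) for method (2.3). Its estimate $C(x^0,\varepsilon)(q+\varepsilon)^n$ is replaced by $\|x^0-x^*\|q^n$. Theorem 6.1 of [1] is contained in assertions (1)–(5) for method (2.5).

2. In [1], convexity of $f$ is tacit in the alternatives of (3) and (4) that concern $Q$. It cannot be omitted. For $f(x)=x_1-x_2^2$ on the unit disc, both methods started at $(-1,0)$ remain there. The gradient never vanishes, yet $f(-1,0)=-1>-5/4=f^*$.

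3. It is remarked in [1] that (2.3) converges geometrically for strongly convex $f$ without a second derivative. This also follows from (3.2), whose derivation used only $[x^n,\bar x^n]\subset Q_n$ and $G_n\ge0$ as properties of $\bar x^n$. When $Q_n=Q$ we may therefore replace $\bar x^n$ by $x^*$. If $J_f(x,y)\ge\kappa\|x-y\|^2$, then (1.2) and (1.4) give $G_n\ge\varphi_n\ge2\kappa\rho_n^2$. The estimate in (5) follows with $\varepsilon=1$.

4. For (2.3) with uniformly convex $f$, assertions (4) and (6) hold for unbounded $Q$, as is also remarked in [1]. Indeed, the monotonicity of $f(x^n)$ was proved without boundedness, so the iterates stay in the convex set $S=\{x\in Q:f(x)\le f(x^0)\}$. Suppose $S$ contains a segment of integer length $k\ge1$ starting at $x^0$. At unit spacing along it, the second differences of $f$ are at least $2\delta(1)$, so
$$0\ge-k\|f'(x^0)\|+k(k-1)\delta(1).$$
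Thus $S$ is bounded. Intersecting $Q$ with a closed ball containing $S$ changes neither the iterates nor the minimum point.

Two examples show what else the same proof covers.

1. Let $Q$ be the ball $\|x\|\le\beta$ in Hilbert space, with $\beta>0$. The parallelogram law gives $\|(x+y)/2\|^2\le\beta^2-\|x-y\|^2/4$, so $Q$ is strongly convex with $\kappa=1/(8\beta)$. For convex $f$ with $\|f'\|\ge\varepsilon>0$ on $Q$, assertion (5) gives a geometric rate for gradient projection as well. In [1] this rate is obtained only for (2.5). Results of this kind for projection methods are known; see [4].

2. Let $Q_n$ be the convex hull of $x^0,\bar x^0,\dots,\bar x^n$. A step then consists of one linear minimization on $Q$ and one finite-dimensional convex problem. Assertions (1)–(5) apply under their stated hypotheses.

## 4. Comparison with known proofs

The ingredients have earlier sources. Comparing a step with points of a segment is standard for the conditional gradient method [5, 6], and Nesterov [7] uses it for projected and composite gradient steps. The inequality $d_n^2\le\gamma_np_n$ for projections, the quadratic recurrence for $\varphi_n$, and the bound $G_n\ge2\kappa\varepsilon\rho_n^2$ all occur in [1]. Summing reciprocals is a textbook device [8]. Theorem 1.1 combines in one formula the growth estimates stated in Theorems 1.5 and 1.6 of [1]. The contraction in (6) is classical; see [9] for exact rates.

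Common treatments of several methods also exist. Patriksson [10] places both methods in a general scheme of partial linearization. Richtárik and Tovmasyan [11, Section 3] give one proof of the convex $O(1/n)$ rate, with prescribed step fractions, for the conditional gradient method and for linear minimization over the intersection of $Q$ with a ball. Li, Condat and Richtárik [12] minimize $\psi_n$, with $\gamma_n=1/M$, over a union of segments.

The short segment arguments in [7], [11, Theorem 8] and [12] use the fact that the quadratic model bounds $f$ from above at the new point. This can fail for $\gamma_n>1/M$, which the theorems of [1] allow. In the present proof the actual decrease is compared with the linear term $p_n$ instead. The inequality $\Delta_n\ge\theta p_n$ holds over the whole range (2.1) and for every $Q_n$. Together with (1.4), this gives three savings.

1. *The second theorem needs no separate step analysis.* The usual modern proofs have different starting points: a three-point inequality for squared distances in the case of projection [13], [14, Theorem 8.5], and a progress estimate along a segment for the conditional gradient method [5, 6]. Here (3.1) and (3.2) serve both.

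2. *The step rule produces no cases.* The telescoping proof in [13, 14] requires the step to be at most $1/M$, or to pass a corresponding test. Longer steps are commonly handled by an additional summable-error argument [15] or by cocoercivity of the gradient [16]. For the conditional gradient method, [1] carries the alternatives $\alpha_n=1$ and $\alpha_n<1$ through its estimates, and they reappear in the progress bound of [11, Theorem 8]. Inequality (3.2) needs none of this.

3. *The geometry is used through one inequality.* Formula (1.4) gives uniqueness, strong convergence, the bound on $\rho_n$, and the passage from function values to distances. It treats curvature of $f$ and of $Q$ together. It replaces the uniqueness and growth statements in Theorems 1.3–1.6 of [1], as well as the separate computation for strongly convex sets.

The simplification claimed concerns the two theorems in their full form. Two fragments, taken alone, are not shortened. One is assertion (6). The other is the $1/n$ bound for gradient projection: the recurrence of [1], solved by reciprocals, is about as short as our argument, and for $\gamma_n\le1/M$ the telescoping proof is equally short and has a better constant.
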